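# Algebraic Degree of the Eigenvalues of the Threshold Network Model with Symmetric Continuous Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ide, Konno and Obata reduced the nontrivial spectrum of a threshold graph on $n$ vertices to that of an integer matrix of size $J$. We show that this reduction is optimal when the weights are continuous and symmetric about half the threshold. For large $n$, with probability at least $1-\exp(-cn^{1/50})$, every nontrivial eigenvalue has degree exactly $J\approx n/2$ over $\mathbb Q$. With probability tending to one, none of them is expressible by radicals.

## 1 Introduction

In the threshold network model the vertices $1,\dots,n$ receive independent copies $X_1,\dots,X_n$ of a random variable $X$, and $i,j$ are joined when $X_i+X_j>\theta$. Self-loops may be forbidden or allowed, and we treat both versions. We assume throughout:

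**(S)** The distribution of $X$ is continuous and symmetric about $\theta/2$.

The model is then uniform on unlabelled threshold graphs [4, 9, 14].

Ide–Konno–Obata [14] found the multiplicities of the trivial eigenvalues, which are $0$ and $-1$, or only $0$ when loops are allowed. They identified the other eigenvalues as the roots of an explicit polynomial $M$ of degree $J$, and solved $M=0$ by radicals for binary weights. For loopless graphs it has since been shown that these roots are simple [15] and avoid a fixed interval [12], and that the spectrum distinguishes threshold graphs [17]. The survey [18] discusses when they are integers. We know of no earlier lower bound on their algebraic degree in the random model.

Our purpose is to show that the description in [14] cannot be reduced further. Under (S), with probability tending to one, $M$ is irreducible over $\mathbb Q$ and is not solvable by radicals.

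For irreducibility of random polynomials see [7, 16], and for dense random matrices see [10]. The closest work is by Bary-Soroker–Garzoni–Sodin [3]. Assuming the extended Riemann hypothesis, they prove irreducibility, with Galois group at least $A_n$, for tridiagonal matrices with i.i.d. diagonal. Our polynomial is not of their form, and our argument needs no such hypothesis.

We resample a short end of the creation sequence. By the product formula, the root sets of factors of the resampled polynomials are almost orthogonal for the logarithmic energy. By localization, many of these roots stay extremely close to at most $J$ fixed points. The two facts are compatible for only polynomially many coprime samples. Real localization degenerates at large eigenvalues, so for factors with mostly large roots we prove $p$-adic localization instead.

The plan follows the spirit of Mumford's gap principle [19], with the energy pairing of [11] and a standard rank inequality [1]. Real and $p$-adic bounds for resultants are also compared in [20], for classical Jacobi polynomials.

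Section 2 states the results and rewrites $M$. Sections 3 and 4 treat random matrix products and the location of the roots. Section 5 proves irreducibility, and Section 6 deals with radicals.

## 2 Characteristic equations of threshold graphs

A threshold graph is encoded by its creation sequence $s_1,\dots,s_n\in\{0,1\}$: vertices $i<j$ are adjacent exactly when $s_j=1$. Without loops we put $\kappa=1$ and require $s_1=s_2$. With loops we put $\kappa=0$, and $j$ has a loop exactly when $s_j=1$. Under (S) all $2^{n-\kappa}$ sequences are equally likely [14, Section 4].

Delete the final run of zeros, if there is one. Let $a_1,\dots,a_J$ be the lengths of the remaining runs, read from right to left, so that $a_J\ge1+\kappa$. With $s_{n+1}=0$, the number $J$ counts the indices with $s_i\ne s_{i+1}$. It is therefore binomial with parameters $n-\kappa$ and $1/2$.

By [14, Theorems 1 and 2], the eigenvalues $\lambda_1,\dots,\lambda_J$ other than $0$ and $-\kappa$ are the roots of
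$$M(\lambda)=\det(\lambda-Q),\qquad Q_{ij}=a_j\mathbf 1[\min(i,j)\text{ odd}]-\kappa\,\mathbf 1[i=j\text{ odd}].$$
Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.** *Assume (S). For large $n$, the polynomial $M$ is irreducible over $\mathbb Q$ with probability at least $1-\exp(-cn^{1/50})$. On this event every $\lambda_j$ has degree $J$, so it is not an eigenvalue of any rational matrix smaller than $Q$.*

**Theorem 2.** *Assume (S). With probability tending to one, no $\lambda_j$ is expressible by radicals.*

**Corollary 1.** *For large $n$, all but a proportion $\exp(-cn^{1/50})$ of the threshold graphs on $n$ vertices are determined, among these graphs, by any single $\lambda_j$, for example by the spectral radius. This holds separately with and without loops.*

**Remark.** Exceptions exist: the star $K_{1,4}$ together with isolated vertices has $M=\lambda^2-4$. We have not optimized the exponent $1/50$, and we do not determine the Galois group.

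We begin with a tridiagonal reduction; see [2] for related ones. Put $\rho_i=\lambda+\kappa$ for odd $i$ and $\rho_i=-\lambda$ for even $i$. Set
$$\rho=\rho_J,\qquad u=\lambda(\lambda+\kappa)=\rho(\rho-\kappa).$$

**Lemma 1.** *Up to sign, $M(\lambda)$ equals the determinant $N(\rho)$ of a tridiagonal matrix with diagonal $a_1,\dots,a_{J-1},a_J-\rho$ whose opposite off-diagonal entries have product $u$. The roots of $N$ are real and simple.*

*Proof.* For $\psi\in\mathbb R^J$ and $0\le i\le J+1$ let $z_i=\sum_j\mathbf 1[\min(i,j)\text{ odd}]a_j\psi_j$. Then
$$z_0=0,\qquad z_{J+1}=z_J,\qquad z_{i+1}-z_{i-1}=(-1)^{i+1}a_i\psi_i .$$
Let $D$ be the matrix of $z\mapsto(z_{i+1}-z_{i-1})_{i=1}^J$ with these boundary conditions. Then $\det D=1$ and
$$D(\lambda-Q)=\big(D\,\mathrm{diag}(\rho_i)-\mathrm{diag}(a_i)\big)\,\mathrm{diag}\big((-1)^{i+1}\big).$$
Since $-\rho_i\rho_{i+1}=u$, the first assertion follows. In particular,
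$$N(0)N(\kappa)=(a_1\cdots a_{J-1})^2a_J(a_J-\kappa)\neq0. \tag{1}$$
So $u\ne0$ at every root, and the kernel of the tridiagonal matrix there is one-dimensional. As $Q$ is similar to a symmetric matrix, the roots are real and simple. ∎

For an interval $I\subset[1,J]$ let $N_I(\rho)$ be the corresponding principal minor. With $T(a)=\begin{pmatrix}a&-1\\u&0\end{pmatrix}$ we have
$$N=(a_J-\rho,\,-1)\,T(a_{J-1})\cdots T(a_1)\binom10. \tag{2}$$
The partial products ending in the column are $(N_{[1,j]},uN_{[1,j-1]})^{\mathsf T}$. Those beginning with the row are $(N_{[j,J]},-N_{[j+1,J]})$.

**Independent runs.** From now on $J$ is fixed and large, $\ell=\lceil J^{1/50}\rceil$, and $a_J\in[1+\kappa,\ell]$ is fixed. The entries $a_1,\dots,a_{J-1}$ are independent with $\mathbb P(a_i=k)=2^{-k}$. An event holds *typically* if it fails with probability at most $e^{-c\ell}$. This notion survives union bounds over $J^C$ events.

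A creation sequence is determined by $n$ and $(a_1,\dots,a_J)$, and its probability is $2^{\kappa-n}\le2^{-(a_1+\dots+a_{J-1})}$. The event that $J<n/4$ or $a_J>\ell$ has probability at most $\exp(-cn^{1/50})$. Summing over $J$ and $a_J$ gives:

**(T)** A typical property of $(a_1,\dots,a_J)$ holds under (S) with probability at least $1-\exp(-cn^{1/50})$.

Typically the sequence is *bounded*, meaning that all $a_i\le\ell$. We assume this in deterministic estimates. Each root $\alpha$ of $N$ is then an algebraic integer with $|\alpha|\le J^2$. By (1), $u(\alpha)$ is a unit at every prime $p>\ell$.

**The real form.** If $\rho$ is real and $u\le0$, then every $N_I$ is positive. If $u>0$, put $x=u^{-1/2}$. There are two sheets,
$$\rho=\frac{\beta}{x},\qquad \beta=\frac{\kappa x}2\pm\sqrt{1+\frac{\kappa^2x^2}4}.$$
Let $K(x)$ be the symmetric tridiagonal matrix with diagonal $xa_1,\dots,xa_{J-1},xa_J-\beta$ and off-diagonal entries $-1$. Its principal submatrices satisfy $\det K_I=x^{|I|}N_I$.

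Since $0\le\beta'\le\kappa$, the ordered eigenvalues of $K_I(x)$ increase with slopes in $[1,\ell]$. For $x>2$ the matrix is strictly diagonally dominant, so all real zeros of $N_I$ have $x\le2$. For $x\le 2$ the sheets are at distance at least $1$ from each other, and $1/6\le|\rho'(x)|\le x^{-2}$.

Put $x_*=\ell^{-3}$. On each sheet, the roots of $N$ with $x<x_*$ come from different eigenvalues of $K(0)$ in $[-\ell x_*,0]$. The matrix $K(0)$ is a rank-one perturbation of a matrix with eigenvalues $2\cos(\pi j/(J+1))$. Hence
$$\#\{\text{roots of }N\text{ with }x<x_*\}\le CJ/\ell^2. \tag{3}$$

## 3 Products of random matrices

Let $g(a)=\begin{pmatrix}xa&-1\\1&0\end{pmatrix}$, let $G_k=g(a_k)\cdots g(a_1)$, and put $\varepsilon=1/100$. Transposing or inverting $g(a)$ amounts to conjugating it by a fixed signed permutation matrix. The next lemma therefore also applies to rows and to backward products. Norms are Euclidean over $\mathbb R$ and maximum norms over $\overline{\mathbb Q}_p$.

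**Lemma 2.** *Let $Y$ be a fixed vector of norm one.*

1. *For real $0<x\le2$, we have $\mathbb P(\|G_kY\|\le e^{cx^2k})\le Ce^{-cx^2k}$.*
2. *There are absolute constants $\omega_p\in(0,1]$, equal to $1$ for all but finitely many $p$, such that for $x\in\overline{\mathbb Q}_p$ with $|x|^{-2}<\omega_p$,*
$$\mathbb P\big(\|G_kY\|<|x|^{(1-\varepsilon)k}\big)\le Ce^{-ck}.$$

*Proof.* (1) For small $x$ we use the Pastur–Figotin expansion [21]. After a bounded conjugation,
$$g(a)=\begin{pmatrix}1&\zeta\\0&1\end{pmatrix}R_\varphi,$$
where $R_\varphi$ is a rotation, $\cos\varphi=x$, and $\zeta=bx(a-2)$ with $|b|\asymp1$. Thus $\mathbb E\zeta=0$ and $s^2:=\mathbb E\zeta^2\asymp x^2$.

The shear maps $e_t=(\cos t,\sin t)$ to a vector of squared length $1+\zeta\sin2t+\zeta^2\sin^2t$. Taylor's formula, whose remainder grows polynomially in $\zeta$, gives
$$\mathbb E\|g(a)e_t\|^{-1}=1-\frac{s^2}{16}+s^2w(t+\varphi)+O(x^3),\qquad w(t)=\tfrac14\cos2t-\tfrac3{16}\cos4t .$$
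Both $|1-e^{2i\varphi}|$ and $|1-e^{4i\varphi}|$ are at least $x$. So $H(t)-H(t+\varphi)=w(t+\varphi)$ has a trigonometric polynomial solution with coefficients $O(1/x)$.

The function $V(re_t)=r^{-1}(1+s^2H(t))$ is comparable to $1/r$. Since $\mathbb E\zeta=0$, its second term contributes $s^2H(t+\varphi)+O(s^4/x)$ to $\mathbb EV(g(a)e_t)$. Therefore, for $x$ below some $x_0$,
$$\mathbb EV(g(a)e_t)=V(e_t)-s^2/16+O(x^3)\le(1-cx^2)V(e_t).$$
Iterate and apply Markov's inequality.

Now let $x\in[x_0,2]$. The matrices $g(2)g(1)^{-1}$ and $g(1)^{-1}g(2)$ are nontrivial upper and lower unipotents. The group generated is thus noncompact and preserves no finite union of lines. Under these conditions Furstenberg's theorem says that $k^{-1}\mathbb E\log\|G_kY\|$ tends to a positive limit, uniformly in unit vectors $Y$ [5, Part A, Chapters II–III].

All moments are finite, so $\sup_Y\mathbb E\|G_kY\|^{-t}<1$ for some $k$ and some small $t>0$. This inequality persists near $x$. Iteration, Markov's inequality and compactness of $[x_0,2]$ finish the proof.

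(2) Let $q_0$ be a large constant and $q$ the least power of $p$ with $q\ge q_0$. Put $\eta=|q/p|_p$, $\omega_p=\eta^{4/\varepsilon}$ and $\sigma=1/x$. Then $|\sigma|<|\sigma|^{\varepsilon/2}\le\eta$.

The matrix $\sigma g(a)$ maps $(y,y')$ to $(ay-\sigma y',\sigma y)$. Call the step *exceptional* if $|ay-\sigma y'|<\eta|y|$, and *regular* otherwise. The exceptional values of $a$ lie in one class modulo $q$, which has probability at most $2/3$. After a regular step we have $|y'|\le|y|$. The next step can then be exceptional only if $q\mid a$, which has probability at most $2^{1-q_0}$.

Let $b_k$ count the exceptional steps among the first $k$. Consider $(5/4)^{b_k}$, doubled if step $k$ is exceptional or $k=0$. At each step its conditional expectation grows by a factor of at most $1+5\cdot2^{-q_0}$. For large $q_0$ it follows that $4b_k+2\le\varepsilon k/2$, except with probability $Ce^{-ck}$.

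Every step multiplies the norm by at least $|\sigma|^2$. A regular step following a regular step multiplies it by at least $\eta$. Hence
$$\|\sigma^kG_kY\|\ge\eta^k|\sigma|^{4b_k+2}\ge|\sigma|^{\varepsilon k}.\qquad∎$$

Call $z\in\overline{\mathbb Q}_p$ *admissible* if $0<|u(z)|<\omega_p$. With $\sigma^2=u$, $x=1/\sigma$ and $\Delta=\mathrm{diag}(1,\sigma)$, we have $T(a)=\sigma\Delta g(a)\Delta^{-1}$. So at a fixed admissible point,
$$\mathbb P\big(\|T(a_k)\cdots T(a_1)Y\|<|u|^{\varepsilon k}\big)\le Ce^{-ck}, \tag{4}$$
and likewise for rows.

The intervals $[1,\ell]$ and $[J-\ell,J-1]$ will be called the *ends*.

**Lemma 3.** *Let $\alpha$ be a root of $N$ for a bounded sequence. Resample the entries in one end. Then $\alpha$ is a root of the new polynomial with probability at most $e^{-c\ell}$.*

*Proof.* Suppose that no conjugate of $\alpha$ is admissible at any prime. Then the norm of $u(\alpha)$ is at most $(\prod_p\omega_p^{-1})^{\deg\alpha}$, so some real conjugate has $c\le x\le2$. In every case, then, there is an embedding in which Lemma 2 holds with a constant exponential rate.

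By (2), the event in question says that a product of $\ell$ fresh matrices $g(a)$ maps one fixed line to another. Let $Y_0,\dots,Y_\ell$ be the successive images of a nonzero vector on the first line, and let $j$ maximize $\|Y_j\|$.

If $j\le\ell/2$, the remaining steps, which are independent of $Y_j$, fail to expand it. If $j>\ell/2$, the same happens for the backward product started on the second line. For each fixed $j$ this has probability at most $Ce^{-c\ell}$. ∎

## 4 Location of the roots

The four *reference polynomials* are the $N_I$ with
$$I=[1,J-\ell-1],\quad[1,J-\ell-2],\quad[\ell+1,J],\quad[\ell+2,J].$$
Each is independent of the entries in one of the ends.

Let $v$ be $\infty$ or a prime $p\le\ell$, and work in $\mathbb R$ or $\overline{\mathbb Q}_p$ accordingly. Let $E$ be a reference polynomial. A root $\alpha$ of $N$ is *$(v,E,\tau,\mu)$-pinned* if:

- $E$ has a zero within $e^{-3\tau}$ of $\alpha$;
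- each of $N$ and $E$ has at most $\mu$ distinct zeros within $e^{-\tau/2}$ of $\alpha$.

The first lemma adapts arguments for the Anderson model with singular disorder [6, 8].

**Lemma 4.** *Typically, every real root of $N$ with $x\ge x_*$ is $(\infty,E,J^{4/5},1)$-pinned for some $E$.*

*Proof.* On $[x_*/2,2]$, Lemma 2(1) holds with rate $\gamma=c\ell^{-6}$. Fix a sheet and put $\eta=\exp(-\ell^{15})$.

*Step 1. For fixed $x\in[x_*/2,2]$ and $|I|\ge J/4$, typically $K_I(x)$ has no eigenvalue in $[-\eta,\eta]$.*

Let $y$ be an eigenvector for such an eigenvalue, with $\max_I|y_i|=|y_j|=1$. By a union bound we may fix $j$. Extend $y$ by its boundary values, which are $0$, or $y_{J+1}=\beta y_J$ when $J\in I$.

The vectors $Y_i=(y_{i+1},y_i)$ have norm at most $4$. They satisfy $Y_i=g(a_i)Y_{i-1}$ with one matrix entry perturbed by at most $\eta$. This perturbation changes any product of at most $\ell^{14}+1$ matrices, or its inverse, by less than $\sqrt\eta$.

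Suppose that $j$ lies in the left half of $I$; otherwise reflect. We claim that typically $Y_j$ lies within $Ce^{-\gamma\ell^{14}}$ of a line determined by the $a_i$ with $i\le j$.

- If $j$ is within $\ell^{14}$ of the left endpoint, take the image of the boundary line.
- Otherwise, the backward product over $\ell^{14}$ sites typically has norm at least $e^{\gamma\ell^{14}}$, while it maps $Y_j$ to a bounded vector. Take its most contracted line.

The next $\ell^7$ matrices are independent of this line and typically expand it by $e^{\gamma\ell^7}=e^{c\ell}$. They enlarge the error to at most $C(3\ell)^{\ell^7}e^{-c\ell^8}=o(1)$. Since $\|Y_j\|\ge1$, this contradicts $\|Y_{j+\ell^7}\|\le4$.

*Step 2. Let $I$ be $[1,J]$ or a reference interval. Typically, distinct zeros of $\det K_I$ in $[x_*/2,2]$ are more than $\eta/\ell$ apart.*

Suppose that $x'<x''$ violate this. Then two consecutive ordered eigenvalues of $K_I$ vanish in $[x',x'']$. By Cauchy interlacing, for every $j\in I$ one of the two components of $I\setminus\{j\}$ has a determinant vanishing in $[x',x'']$.

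This is the right component for $j=\min I$ and the left one for $j=\max I$. Hence $I$ splits into two adjacent intervals whose determinants both vanish in $[x',x'']$. At such a zero of the shorter interval, the matrix of the longer one has an eigenvalue in $[-\eta,\eta]$.

The two intervals carry independent entries. Step 1 and a union bound over the splittings and zeros prove the claim.

*Step 3. Closeness to a zero of $E$.*

Let $k=\lfloor J/3\rfloor$. Solve the recurrence $y_{i+1}+y_{i-1}=xa_iy_i$ forward from $(y_0,y_1)=(0,1)$ and backward from $(y_J,y_{J+1})=(1,\beta)$. Let $A^+$ and $A^-$ be the sets of $x\in[x_*,2]$ for which the respective solution vector has norm at most $e^{\gamma k}$ after $k$ random steps.

The sets $A^\pm$ are independent, and each contains a fixed point with probability at most $Ce^{-\gamma k}$. Each is a union of $O(J)$ closed intervals, because $\beta=\pm1$ if $\kappa=0$ and $x=\beta-1/\beta$ if $\kappa=1$. If the two sets meet, an endpoint of one lies in the other. So they are typically disjoint.

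At a root with $x\ge x_*$, the null vector of $K(x)$ with maximum modulus $1$ therefore has $\min(|y_1|,|y_J|)\le2e^{-\gamma k}$. Suppose that $y_1$ is the small entry. Then $|y_i|\le e^{-\gamma k/2}$ for $i\le\ell$.

Restricting $y$ to $I=[\ell+1,J]$ shows that $K_I(x)$ has an eigenvalue of modulus at most $e^{-\gamma k/2}$. Slopes are at least $1$, so $\det K_I$ vanishes within $e^{-\gamma k/2}$ of $x$. If $y_J$ is the small entry, use $I=[1,J-\ell-1]$.

Finally, $\ell^{15}=o(J^{4/5})$ and $J^{4/5}=o(\gamma k)$. Steps 2 and 3, with the bounds on $\rho'(x)$, give the lemma. ∎

For the $p$-adic counterpart we use an ultrametric form of the avalanche principle of Goldstein–Schlag [13].

**Lemma 5.** *Typically the following holds for all $p\le\ell$. Let $\alpha\in\overline{\mathbb Q}_p$ be an admissible root of $N$, and put $h=-\log|u(\alpha)|$. Then for some $E$ the root $\alpha$ is $(p,E,\tau,27\ell)$-pinned whenever $\ell h\le\tau\le Jh/(324\ell)$.*

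*Proof.* Divide $[1,J-1]$ into $m$ consecutive intervals. All have length $\ell$, except one interior interval of length in $[\ell,2\ell)$. Group (2) accordingly as $N=B_m\cdots B_1$, where $B_1$ is a column and $B_m$ is a row. The entries of $P_i=B_{i+1}B_i$ are nonzero polynomials of degree at most $9\ell$.

Call $P_i$ *weak* at an admissible point $z$ if $\|P_i(z)\|<|u(z)|^{4\varepsilon\ell}$. Fix one test point on each circle $|z-b|=p^{-k/k'}$, where $b\in\{0,\kappa\}$, $1\le k\le J^2$ and $1\le k'\le J$. By (4) and independence, typically:

- **(a)** no $P_i$ is weak at an admissible zero of an entry of $P_j$ with $|i-j|\ge2$;
- **(b)** no $P_i$ is weak at an admissible test point.

By (1) and the Newton polygon, $\alpha$ lies on one of these circles. Let $R$ be its radius. On that circle $|u|=e^{-h}$.

For $F=\sum c_k(z-\alpha)^k$ and $0\le r\le1$, put $|F|_r=\max_k|c_k|r^k$. This Gauss norm is multiplicative and ultrametric, and it bounds $|F(z)|$ for $|z-\alpha|\le r$. Its logarithm is convex and piecewise linear in $\log r$. The left slope counts the zeros in $|z-\alpha|<r$. All our matrices have norm at most $1$, and $|u|_r=e^{-h}$ for $r\le R$.

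Put $\delta=e^{-4\varepsilon\ell h}$. We claim that if $r\le R$ and $\|P_k\|_r\ge\delta^2$ for $i\le k<j$, then
$$\|B_j\cdots B_i\|_r=\prod_{i\le k<j}\|P_k\|_r\Big/\prod_{i<k<j}\|B_k\|_r. \tag{5}$$
For a $2\times2$ matrix $B$, multiplicativity of determinants gives
$$\big|(ABA')_{ab}B_{cd}-(AB)_{ad}(BA')_{cb}\big|\le\|A\|\,|\det B|\,\|A'\|.$$
So $\|ABA'\|\|B\|=\|AB\|\|BA'\|$ whenever the latter product exceeds $\|A\||\det B|\|A'\|$.

Apply this with $A=B_{k+1}$, $B=B_k$ and $A'=B_{k-1}\cdots B_i$. Inductively $\|BA'\|\ge\delta^2\|A'\|$, and $|\det B|\le e^{-\ell h}<\delta^4$. The identity therefore applies. It gives $\|ABA'\|\ge\delta^2\|BA'\|$, which continues the induction and proves (5).

Since $N(\alpha)=0$, some $\|P_i\|_0$ is less than $\delta$. Let $r_*$ be the least radius at which all $\|P_i\|_r\ge\delta$. By (b), $0<r_*\le R$. Choose $s$ with $\|P_s\|_r<\delta$ for all $r<r_*$, and let $U=\{|z-\alpha|<r_*\}$.

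The left slope of $\log\|P_s\|_r$ at $r_*$ is at least $1$. By convexity $1\ge\|P_s\|_1\ge\delta/r_*$, so $r_*\ge\delta$.

The matrix $P_s$ is weak throughout $U$. By (a), if $|i-s|\ge2$ then no entry of $P_i$ vanishes in $U$. For these $i$, the norm $\|P_i\|_r$ is constant and at least $\delta$ on $[0,r_*]$.

Formula (5) holds at $r_*$ and slightly below it. So every product $B_j\cdots B_i$ with $i<j$ has left logarithmic slope at most $3\cdot9\ell=27\ell$ at $r_*$, and its norm there is at least $\delta^m\ge e^{-4\varepsilon Jh}$. In particular, $N$ has at most $27\ell$ zeros in $U$.

Suppose $s\le m/2$. Evaluate $Y=B_{s+1}\cdots B_1$ and $A=B_{m-1}\cdots B_{s+2}$ at $\alpha$. By (5) at $r=0$, we have $\|B_mA\|\ge\delta^m$. Since $B_mAY=0$,
$$Y=t\,(B_mA)^\perp\quad\text{with }|t|\le\delta^{-m},\qquad\text{where }(y,y')^\perp=(-y',y)^{\mathsf T}.$$
Hence $AY=t\det(A)B_m^\perp$. The product $A$ covers at least $J/3$ sites, so $\|AY\|\le e^{(4\varepsilon-1/3)Jh}$.

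Let $F$ be an entry of $B_{m-1}\cdots B_1$ attaining the norm at radii just below $r_*$. It has at most $27\ell$ zeros in $U$, counted with multiplicity, and
$$\prod_{z\in U,\ F(z)=0}\frac{|z-\alpha|}{r_*}=\frac{|F|_0}{|F|_{r_*}}\le e^{(8\varepsilon-1/3)Jh}\le e^{-Jh/4}.$$
One of these zeros is therefore within $e^{-Jh/(108\ell)}$ of $\alpha$.

Now $F$ equals $E$ or $uE$ for a reference polynomial $E$, and $u$ has no zero in $U$. For $s>m/2$, the mirror argument applies to the row $B_m\cdots B_2$. Finally, $\tau\ge\ell h$ gives $e^{-\tau/2}<\delta\le r_*$, so $\alpha$ is pinned. ∎

## 5 Irreducibility

Suppose that the sequence is bounded, that the conclusions of Lemmas 4 and 5 hold, and that $N$ is reducible. Let $f\in\mathbb Z[\rho]$ be a monic factor of degree $d$ with $1\le d\le J/2$. We show that some number $\nu$ of its roots are $(v,E,\tau,\mu)$-pinned with common parameters satisfying
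$$J^{4/5}\le\tau\le J^3/2,\qquad\mu\le27\ell,\qquad\mu d\le J/2,\qquad\nu\tau\ge dJ^{4/5}/8. \tag{6}$$

If at least half of the roots of $f$ have $x\ge x_*$, this follows from Lemma 4.

Otherwise (3) gives $d\le CJ/\ell^2$, so $27\ell d\le J/2$. Write $h_p(\alpha)=-\log|u(\alpha)|_p$. By (1), $h_p(\alpha)\le J^2$. The product formula gives
$$\sum_{p\le\ell}\ \sum_{f(\alpha)=0}h_p(\alpha)=\log\prod_{f(\alpha)=0}u(\alpha)\ge3d\log\ell-d\log4 .$$
Inadmissible roots, and terms below $1/\ell$, contribute at most $Cd$.

By pigeonholing there are a prime $p$, a power of two $h_0\in[1/(2\ell),J^2]$, and $\nu$ admissible roots with $h_p\in[h_0,2h_0)$ that share the same $E$ in Lemma 5, where $\nu h_0\ge cd/(\ell\log J)$. Taking $\tau=Jh_0/(324\ell)$ gives (6).

We call $(d,v,E,\tau,\mu)$ a *type* of the sequence. There are at most $J^2$ possible types.

**Lemma 6.** *Fix a type, and fix all entries outside an end on which $E$ does not depend. There do not exist $L=J^{12}$ bounded sequences of this type with pairwise coprime polynomials $N_1,\dots,N_L$.*

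*Proof.* Suppose that they exist, with factors $f_1,\dots,f_L$.

*Step 1. Resultants.* For $i\ne j$ and any monic factor $f\in\mathbb Z[\rho]$ of $N_i$, we claim that
$$0\le-\sum_{p>\ell}\log|\mathrm{Res}(f,N_j)|_p\le C\ell\,\deg f\,\log J. \tag{7}$$
Write $N_i=t_i\cdot b$, where $t_i$ is the vector $B_1$ or $B_m$ of the varying end and $b$ is common to all $i$. Put $W=\det(t_i,t_j)\in\mathbb Z[\rho]$, and let $f(\alpha)=0$. Since $t_i(\alpha)\ne0$ and $N_j(\alpha)\ne0$, we have $W(\alpha)\ne0$.

For $p>\ell$, the matrices $T(a)$ at $\alpha$ are $p$-adically integral with unit determinant. So $\|b(\alpha)\|_p=1$. Cramer's rule expresses the entries of $Wb$ as $\mathbb Z[\rho]$-combinations of $N_i$ and $N_j$. Hence $|W(\alpha)|_p\le|N_j(\alpha)|_p$.

The quantity in (7) is therefore at most $\log|\mathrm{Res}(f,W)|$. Since $|W(\alpha)|\le J^{C\ell}$ in every real embedding, (7) follows.

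*Step 2. Almost orthogonal vectors.* Let $r_0=\exp(-J^3)$. We have $1\le|\mathrm{Res}(N_i,N_j)|\le(2J^2)^{J^2}$. So at every place, roots of different $N_i$ are at least $2r_0$ apart.

Let $\Omega$ be the disjoint union of the following measure spaces of balls.

- For $v=\infty$: the intervals $[y-r,y+r]$ with $r\ge r_0$, with measure $dy\,dr/(2r^2)$.
- For each $p\le\ell$: the pairs consisting of $r\in[r_0,1]$ and a closed ball of radius $r$ containing a zero of $EN_1\cdots N_L$, with measure $dr/r$ times counting measure.

At each place, the balls containing a given zero and having radius in $[r,r']$ have measure $\log(r'/r)$. Define
$$\xi_i(B)=\#\{\text{roots of }f_i\text{ in }B\}-\frac dJ\,\#\{\text{roots of }N_i\text{ in }B\}=\sum_{\alpha\in B}w_i(\alpha).$$
The weights $w_i(\alpha)$ sum to zero, and their absolute values sum to at most $J$. Real intervals of radius above $J^2$ on which $\xi_i\ne0$ have measure at most $2$. The triangle inequality thus gives $\|\xi_i\|^2\le C\ell J^5\le J^6$ in $L^2(\Omega)$.

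Let $\alpha,\alpha'$ be roots of different $N_i$. The $p$-adic balls containing both have measure $-\log|\alpha-\alpha'|_p$. The real intervals of radius at most $R$ containing both have measure
$$-\log|\alpha-\alpha'|+\log(2R)-1+o(1)\qquad(R\to\infty).$$
The constants cancel because the weights sum to zero. Hence, for $i\ne j$,
$$\langle\xi_i,\xi_j\rangle=-\sum_{v=\infty\text{ or }v\le\ell}\ \sum_{\alpha,\alpha'}w_i(\alpha)w_j(\alpha')\log|\alpha-\alpha'|_v .$$

The inner sum is a combination of $\log|\cdot|_v$ of the nonzero integers
$$\mathrm{Res}(f_i,f_j),\quad\mathrm{Res}(f_i,N_j),\quad\mathrm{Res}(N_i,f_j),\quad\mathrm{Res}(N_i,N_j),$$
with coefficients $1,\,-d/J,\,-d/J,\,d^2/J^2$. The first of these integers divides the second. The product formula turns the outer sum into a sum over $p>\ell$, and (7) gives
$$|\langle\xi_i,\xi_j\rangle|\le C\ell d\log J\qquad(i\ne j). \tag{8}$$

*Step 3. Large components in a space of small dimension.* Let $\mathcal Z$ be the set of zeros $z$ of $E$ at the place $v$ such that every ball of radius at most $e^{-\tau}$ containing $z$ contains at most $\mu$ zeros of $E$. Then $|\mathcal Z|\le J$.

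For $z\in\mathcal Z$, let $\chi_z$ be the indicator of the balls at $v$ that contain $z$ and have radius in $[e^{-2\tau},e^{-\tau}]$. We have $\|\chi_z\|^2=\tau$, and at most $\mu$ of the supports overlap at any point of $\Omega$. So the map $\Phi\xi=(\langle\xi,\chi_z\rangle)_{z\in\mathcal Z}$ satisfies $\|\Phi\|^2\le\mu\tau$.

Let $\alpha$ be a pinned root of $f_i$, and let $z$ be a zero of $E$ within $e^{-3\tau}$ of it. Then $z\in\mathcal Z$. The balls in the support of $\chi_z$ contain $\alpha$, apart from a set of measure at most $1$. Each of them contains at most $\mu$ roots of $N_i$. Thus
$$\langle\xi_i,\chi_z\rangle\ge\tau-1-\frac{\mu d}J\,\tau\ge\frac\tau3 .$$
Each $z$ serves at most $\mu$ such roots. By (6),
$$\frac{\|\Phi\xi_i\|^2}{\mu\tau}\ge\frac{dJ^{4/5}}{72\mu^2}. \tag{9}$$

*Step 4. The contradiction.* Let $\Gamma$ be the Gram matrix of the $\xi_i$, and $\Gamma'$ that of the $\Phi\xi_i/\sqrt{\mu\tau}$. Then $\Gamma\succeq\Gamma'\succeq0$ and $\operatorname{rank}\Gamma'\le J$. Therefore
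$$\operatorname{tr}\Gamma^2\ge\operatorname{tr}\Gamma'^2\ge(\operatorname{tr}\Gamma')^2/J.$$
By (8) and (9),
$$LJ^{12}+L^2(C\ell d\log J)^2\ge\frac{L^2}J\Big(\frac{dJ^{4/5}}{72\mu^2}\Big)^2 .$$
This gives $J^{3/10}\le C\ell^3\log J$, which is false for large $J$. ∎

**Proof of Theorem 1.** Fix a type, and condition on the entries outside the end in Lemma 6. Among the bounded sequences of this type, choose a maximal family with pairwise coprime polynomials. It has fewer than $J^{12}$ members.

The polynomial of every sequence of this type shares a root with that of a member. By Lemma 3, the type has conditional probability at most $J^{13}e^{-c\ell}$. Summing over types shows that $N$ is typically irreducible. Now apply (T). ∎

**Proof of Corollary 1.** Write $N=F_J(u)-\rho F_{J-1}(u)$, where $F_{-1}=0$, $F_0=1$ and $F_j=a_jF_{j-1}-uF_{j-2}$. Since $1,\rho$ is a basis of $\mathbb Z[\rho]$ over $\mathbb Z[u]$, the polynomial $M$ determines $(F_J,F_{J-1})$ up to sign. It thus determines $a_J=F_J(0)/F_{J-1}(0)$, then $F_{J-2}$, and so on. So $M$ and $n$ determine the graph, as in [17].

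Suppose that $M$ is irreducible and shares a root with the polynomial $M'$ of another graph. Then $M$ is a proper factor of $M'$. Each reducible $M'$ has at most $n$ irreducible factors, so Theorem 1 bounds the number of exceptions. ∎

## 6 Solvability by radicals

We first produce ramification from a short pattern of runs.

**Lemma 7.** *Typically, every prime $q\le\frac13\log J$ divides the order of the Galois group of $N$.*

*Proof.* It suffices to find a root with $|u|_3=3^{-1/q}$, for then $q$ divides a ramification index of the splitting field. We use the $3$-adic Gauss norm centred at $\rho=0$, with radius $r$ chosen so that $|u|_r=3^{-1/q}$.

Let $w$ be the word consisting of $q$ ones, a three, $q-1$ twos and a one. Let $T_w$ be its matrix product. The identity $T(b)T(0)T(a)=-uT(a+b)$, applied $q$ times, gives
$$T_w\equiv(-u)^qT(2)\pmod3 .$$
The upper left entry $F$ of $T_w$ has degree $q$ in $u$ and constant term $3\cdot2^{q-1}$. It is Eisenstein in $u$ at $3$. So $|F|_r=1/3$, and $F$ has a zero on the circle $|\rho|=r$. The first row of $T_w$ has norm $1/3$. The second row is divisible by $u$ and has norm at most $|u|_r/3$.

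If $w$ occurs in the sequence, write $N=(R_1,R_2)\,T_w\,(Y_1,Y_2)^{\mathsf T}$. Suppose that
$$|Y_2|_r<|Y_1|_r,\qquad|uR_2|_r<|R_1|_r. \tag{10}$$
Then $R_1FY_1$ strictly dominates the other three terms at all radii near $r$. Comparing slopes shows that $N$ has a zero on $|\rho|=r$, as required.

It remains to find an occurrence satisfying (10). Cut $[1,J-1]$ into segments of length $2q+21$. Call a segment *special* if it consists of $w$ with a buffer of ten entries from $\{1,2\}$ on each side. This has probability at least $c8^{-q}\ge cJ^{-0.7}$. So typically there are $k\ge J^{1/4}$ special segments. Condition on their positions and on all entries outside their buffers.

Consider the step $(Y_1,Y_2)\mapsto(aY_1-Y_2,uY_1)$ with $a\in\{1,2\}$. It preserves the first inequality in (10). From any nonzero vector, at least one of the two values of $a$ produces that inequality.

So, given everything to the left of a segment, the first inequality fails there with probability at most $(2/3)^{10}$. It fails for at least half of the special segments with probability at most $2^k(2/3)^{5k}\le e^{-k}$.

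The pair $(R_1,-uR_2)$ obeys the same recursion from right to left, so the same bound holds for the second inequality. Typically some segment satisfies both. ∎

**Proof of Theorem 2.** By Theorem 1, Lemma 7 and (T), we may assume that the Galois group is transitive and that its order is divisible by every prime $q\le\frac14\log n$. If one root is expressible by radicals, the group is solvable.

A solvable transitive group embeds in an iterated wreath product of solvable primitive groups whose degrees multiply to $J$. By Galois's theorem, each of these is a subgroup of an affine group $\mathrm{AGL}_a(r)$ of degree $r^a$, with $r$ prime. So for each of our primes $q$, either $q\mid J$, or some prime power dividing $J$ is congruent to $1$ modulo $q$. We show that this condition on $J$ is unlikely.

By unimodality of the binomial law,
$$\mathbb P(J\equiv b\bmod k)\le 1/k+C/\sqrt n. \tag{11}$$
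The expected number of prime powers up to $\sqrt n$ dividing $J$ is thus $O(\log\log n)$. For $1\le J\le n$, the total number of prime power divisors is at most three times the number of those up to $\sqrt n$, plus one. So with probability tending to one it is at most $(\log n)^{1/4}$.

There are at least $c\log n/\log\log n$ primes $q$. Solvability therefore forces a divisor $k>1$ of $J$ with $k\equiv1\pmod D$, where $D$ is a product of $j=\lceil(\log n)^{2/3}\rceil$ distinct primes $q$.

Fix $D$. Either $k\le\sqrt{nD}$, or $k'=J/k\le\sqrt{n/D}$ and $J\equiv k'\pmod{k'D}$. Summing (11) over such $k$ and $k'$ bounds the probability by $CD^{-1/2}\log n$. Since $\sum_qq^{-1/2}\le\sqrt{\log n}$, the sum over $D$ is at most
$$C\log n\,\frac{(\log n)^{j/2}}{j!}\le C\log n\,\Big(\frac{e\sqrt{\log n}}j\Big)^j\longrightarrow0 .\qquad∎$$
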